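# Computing the Spark without Large Full-Spark Minors: A Dichotomy for the (Vector) Matroid Girth Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The girth of a matroid, and in particular the spark of a matrix, is the value of a hitting set problem with one covering inequality per basis. We determine the minor-closed classes in which polynomially many of these inequalities suffice: they are those that omit some uniform matroid and, for every prime $p$, some $\mathbb F_p$-representable matroid. Every other minor-closed class requires exponentially many. The same condition characterizes a logarithmic integrality gap and a polynomial number of minimum circuits. For each fixed class satisfying it, we compute the girth from an independence oracle, without error in expected polynomial time, or deterministically in time $n^{O(\log\log n)}$. Consequently, for fixed $k$, the spark of any rational matrix without a $k\times 2k$ full-spark minor can be computed in expected polynomial time. The same holds for sparsest solutions of linear systems with such a matrix, provided their sparsity is at most a fixed multiple of the spark.

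## 1 Introduction

For a matrix $\boldsymbol A\in\mathbb Q^{m\times n}$ of rank $m<n$, the number

$$\operatorname{spark}(\boldsymbol A):=\min\{\|\boldsymbol x\|_0:\boldsymbol{Ax}=\boldsymbol 0,\ \boldsymbol x\neq\boldsymbol 0\}\tag{1}$$

decides up to which sparsity the solutions of

$$\min\|\boldsymbol x\|_0\quad\text{s.t.}\quad\boldsymbol{Ax}=\boldsymbol b\tag{2}$$

are guaranteed to be unique. It equals the *girth* (the size of a smallest circuit) of the matroid on the columns of $\boldsymbol A$. Computing it is NP-hard [24], as is approximating it within a constant factor, the latter under randomized reductions [3].

Tillmann [23] showed that unimodular matrices form a tractable case. For general matroids, he proposed branch & cut on a hitting set model, whose weighted form is

$$\min\{\boldsymbol w^\top\boldsymbol y:\ \boldsymbol y(E\setminus B)\ge1\text{ for all bases }B,\ \ \boldsymbol y\in\{0,1\}^E\}.\tag{3}$$

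In his experiments, short circuits were usually found quickly, and most of the effort went into proving them optimal. This raises two questions. When do a few of the inequalities in (3) already prove optimality? And which feature of a matrix makes its spark hard to compute?

We answer the first question for all minor-closed classes of matroids. For the second, we show that large full-spark matrices, occurring as minors, are the only obstruction. Unimodular matrices have no $2\times4$ full-spark minor. Excluding a $k\times2k$ one, for any fixed $k$, already gives a zero-error algorithm with polynomial expected running time. Our algorithms use neither a representation nor a decomposition of the matroid. We fall short of deterministic polynomial time: the deterministic bound is $n^{O(\log\log n)}$.

Section 2 reviews earlier work, and Section 3 states the results. In Sections 4 and 5, we bound the number of light circuits and analyze the random deletion of elements. Section 6 constructs small hitting set formulations, Section 7 gives the deterministic algorithm, and Section 8 lists open problems.

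### 1.1 Notation & Preliminaries

We follow [18] for matroid terminology and write $[s]:=\{1,\dots,s\}$. Throughout, $\mathcal M$ is a matroid with ground set $E$ and rank function $r$, and $\boldsymbol w\in\mathbb Q^E$ is a vector of positive weights, with $\boldsymbol w(X):=\sum_{e\in X}w_e$. Unless stated otherwise, $n=|E|\ge2$, the matroid has a circuit, and $g$ is the minimum weight of a circuit.

The *nullity* of $X\subseteq E$ is $\nu(X):=|X|-r(X)$. It is monotone, and it drops by one when an element of a circuit in $X$ is removed. For disjoint sets $Y$ and $Z$, the nullity of $Y$ in the contraction $\mathcal M/Z$ is $\nu(Y\cup Z)-\nu(Z)$.

A set is *cyclic* if it is a union of circuits. For $Y\subseteq X$, the set $X\setminus Y$ has rank $\nu(X)-\nu(Y)$ in the dual $(\mathcal M|X)^*$, and it is a flat of this dual if and only if $Y$ is cyclic.

The uniform matroid $U_{k,m}$ is the matroid of a $k\times m$ matrix with *full spark*, i.e., with any $k$ columns independent. A matrix has a $k\times 2k$ *full-spark minor* if its matroid has a $U_{k,2k}$-minor.

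A class of matroids is called **tame** if it is closed under minors and isomorphism, omits some uniform matroid, and omits some $\mathbb F_p$-representable matroid for every prime $p$. All constants, including those hidden in $O(\cdot)$, may depend on the class and on the fixed approximation factor $\alpha$ below.

A family of bases is a **$W$-cover** if every independent set of weight at most $W$ is contained in one of its members.

## 2 Related Work

Geelen, Gerards and Whittle [9] conjectured that girth is computable in polynomial time in every proper minor-closed class of binary matroids. Geelen and Kapadia [10] gave randomized algorithms for the girth and cogirth of binary low-rank perturbations of graphic matroids. Cong, Xu and Zhao [4] derandomized the cogirth case. For real matrices, [23, Theorem 5] treats the unimodular case, and [23, Remark 8] asks about incidence matrices of non-bipartite graphs. All of these classes are tame.

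Polynomial bounds on the number of near-minimum circuits are due to Karger [14] for cuts and to Subramanian [22] for cycles in graphs. The latter asked which other matroids have this property. Gurjar and Vishnoi [12] gave bounds for regular matroids, which were sharpened by Streit [21]. For regular matroids, Chandrasekaran, Chekuri and Zhu also gave a random deletion algorithm that lists these circuits (see the account in [5]). Theorem 2 answers Subramanian's question for minor-closed classes. Logarithmic girth bounds related to our Corollary 9 were derived for matroids close to frame matroids by Nelson and van Zwam [17].

The only deep matroid result we use is the density theorem of Geelen and Nelson [11]. Several other ideas are borrowed:

- Davies et al. [6] studied girth by combining matroid density with shatter functions of set systems. Lemma 6 is in that spirit.
- The passage from a shattered set to many membership patterns is Assouad's duality argument [2].
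- Doubling the girth in rounds comes from work on the isolation lemma [8]; see also [16].
- Searching for sparse vectors through random bases goes back to Prange [19].

## 3 Tractable Classes

**Theorem 1.** *Fix a tame class and a rational $\alpha\ge1$. Let $\mathcal M$ be a member of the class, given by an independence oracle, with positive weights $\boldsymbol w$.*

1. *$\mathcal M$ has an $\alpha g$-cover consisting of $n^{O(1)}$ bases.*
2. *A randomized algorithm that never errs computes $g$, such a cover, and all circuits of weight at most $\alpha g$. Its expected time is polynomial in $n$ and the encoding length of $\boldsymbol w$.*
3. *A deterministic algorithm computes $g$ and all these circuits in time $n^{O(\log\log n)}$ times a polynomial in the encoding length of $\boldsymbol w$.*

**Theorem 2.** *For a minor-closed class of matroids, with unit weights, the following are equivalent:*

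1. *The class is tame.*
2. *For every member, some $n^{O(1)}$ of the covering inequalities in (3) already yield the optimal value $g$.*
3. *For every member, the LP relaxation of (3) has value $\Omega(g/\log n)$.*
4. *Every member has $n^{O(1)}$ minimum circuits.*

*A minor-closed class that is not tame has arbitrarily large members that need $2^{\Omega(n)}$ inequalities and have integrality gap $\Omega(n)$.*

The proofs are completed in Sections 6 and 7. We first spell out the consequences for matrices.

**Corollary 3.** *Fix $k$ and $\alpha\ge1$, and let $\boldsymbol A\in\mathbb Q^{m\times n}$ have rank $m<n$ and no $k\times2k$ full-spark minor. Without error and in expected polynomial time, one can compute $\operatorname{spark}(\boldsymbol A)$ and a family of $n^{O(1)}$ bases with the following property. For every $\boldsymbol b$ for which (2) has value at most $\alpha\operatorname{spark}(\boldsymbol A)$, each optimal solution of (2) is the basic solution associated with one of these bases.*

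*Proof.* The projective plane over $\mathbb F_p$ is representable only in characteristic $p$. Hence the $\mathbb Q$-representable matroids without a $U_{k,2k}$-minor form a tame class. Gaussian elimination provides the oracle for Theorem 1. Optimal solutions of (2) have independent supports, so each support lies in a basis of the cover. □

In particular, for these matrices, every $\boldsymbol x$ with $2\|\boldsymbol x\|_0<\operatorname{spark}(\boldsymbol A)$ can be recovered efficiently from $\boldsymbol{Ax}$. Some restriction on the value of (2) is needed, since (2) contains the Steiner tree problem already for oriented incidence matrices of graphs.

**Proposition 4.** *For fixed $\Delta$ and $t$, each of the following families has no $k\times 2k$ full-spark minor for some $k$:*

1. *integer matrices of full row rank whose maximal subdeterminants are at most $\Delta$ in absolute value;*
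2. *matrices with at most two nonzeros, of arbitrary values, per column;*
3. *matrices $\boldsymbol A+\boldsymbol P$ with $\operatorname{rank}(\boldsymbol P)\le t$, where $\boldsymbol A$ has no $k_0\times2k_0$ full-spark minor for a fixed $k_0$.*

*Proof.* In item 1, reduction modulo a prime $p>\Delta$ preserves the matroid, and $U_{2,p+2}$ is not $\mathbb F_p$-representable.

The property in item 2 is preserved by deleting columns, by contracting them (pivot, then remove the pivot row and column), and by dropping redundant rows. Among seven such columns with three rows, three vanish in a common row and are thus dependent. So there is no $U_{3,7}$-minor.

For item 3, put $K:=k_0+2t$, and suppose that $\boldsymbol A+\boldsymbol P$ has a $U_{K,m'}$-minor with $m'$ large. The same deletions and contractions applied to $\boldsymbol A$ give a matroid whose rank function differs from that of $U_{K,m'}$ by at most $2t$. By Ramsey's theorem, this matroid has a restriction to $2(K+2t)$ elements in which independence depends only on cardinality. That restriction is uniform of rank between $k_0$ and $K+2t$. It therefore has a $U_{k_0,2k_0}$-minor, a contradiction. □

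Since $U_{k,2k}$ is self-dual, Corollary 3 also applies to the dual representation matrices of all these families.

## 4 Bounds on Light Circuits

Fix a tame class containing $\mathcal M$. In this section and the next, $g>0$ may be *any lower bound* on the circuit weights, and $n$ may be any integer with $n\ge\max\{2,|E|\}$. The matroid need not have a circuit. These conventions let us apply the results to minors.

Let $\tau_a(\mathcal N)$ be the least number of sets of rank at most $a$ that cover the ground set of a matroid $\mathcal N$.

**Theorem 5** (Geelen and Nelson [11, Theorem 1.1]). *Let $a\ge1$. Suppose that a minor-closed class contains neither all uniform matroids of rank $a+1$ nor, for any prime power $q$, all $\mathbb F_q$-representable matroids. Then there is an integer $d\ge1$ such that every member $\mathcal N$ satisfies*

$$\tau_a(\mathcal N)\le(r(\mathcal N)+1)^d.\tag{4}$$

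Our class omits $U_{k,2k}$ for some $k\ge2$. Duality preserves $U_{k,2k}$ and representability. We may therefore fix $a:=k-1$ and $d$ such that (4) holds for all members of the class *and for their duals*. We use the bound first for members and then for duals.

**Lemma 6.** *There is a constant $c_0$ such that, for every $\beta\ge1$, each set $X$ with $\boldsymbol w(X)\le\beta g$ satisfies $\nu(X)\le c_0\beta^{2d}$.*

*Proof.* Let $B$ be a basis of $\mathcal M|X$, and put

$$b:=a+1,\qquad L:=\{e\in X\setminus B:w_e\le g/(2b)\},\qquad \ell:=|L|.$$

Then $\nu(X)\le\ell+2b\beta$, so we may assume $\ell\ge b$.

Let $\lambda:=2\ln(4b\ell^b)$. Draw independent sets $R_1,\dots,R_b\subseteq B$, each containing every $e\in B$ independently with probability $1-\exp(-\lambda w_e/g)$. Let $R$ be their union.

Fix $Z\subseteq L$ with $|Z|=b$. The set $B\cup Z$ has nullity $b$, and each of its circuits has weight at least $g/2$ inside $B$. Remove $R_1,\dots,R_b$ in turn. If the current set is dependent, fix one of its circuits. The next $R_i$ misses this circuit with probability at most $e^{-\lambda/2}$, and otherwise the nullity drops. Thus $(B\setminus R)\cup Z$ is dependent with probability at most $be^{-\lambda/2}=1/(4\ell^b)$.

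With probability at least $3/4$, the sets $(B\setminus R)\cup Z$ are therefore independent for all such $Z$. By Markov's inequality, $|R|\le2b\lambda\beta$ with probability at least $1/2$. Fix an outcome with both properties.

The minor $(\mathcal M|X)/(B\setminus R)$ has rank $|R|$, and any $a+1$ elements of $L$ are independent in it. So (4) gives

$$\ell\le a(2b\lambda\beta+1)^d=O(\beta^d\ln^d\ell)=O(\beta^d\sqrt\ell),$$

with constants that depend only on $a$ and $d$. Hence $\ell=O(\beta^{2d})$. □

A set family *shatters* a set $T$ if every subset of $T$ is the intersection of $T$ with a member. By the Sauer–Shelah lemma [20], a family on at most $n$ points that shatters no set of size $v$ has at most $(n+1)^v$ members.

**Proposition 7.** *For every $\beta\ge1$ there is a constant $\sigma(\beta)$ such that $\mathcal M$ has at most $n^{\sigma(\beta)}$ cyclic sets of weight at most $\beta g$.*

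*Proof.* Suppose that these cyclic sets shatter a set of size $2^s$, and label its elements $e_J$ for $J\subseteq[s]$. For each $i\in[s]$, choose a cyclic set $Y_i$ of weight at most $\beta g$ that contains $e_J$ if and only if $i\in J$.

Put $X:=\bigcup_iY_i$ and $\mathcal N:=(\mathcal M|X)^*$. The sets $F_i:=X\setminus Y_i$ are flats of $\mathcal N$, and Lemma 6 gives

$$r(\mathcal N)=\nu(X)\le c_0(s\beta)^{2d}.$$

Call $\{i:e\in F_i\}$ the *pattern* of $e\in X$. The elements $e_J$ with $J\ne\emptyset$ lie in $X$ and have $2^s-1$ distinct patterns.

Now let $F$ be a flat of $\mathcal N$ of rank at most $a$. For $e\in F$, let $F(e)$ be the intersection of $F$ with all $F_i$ that contain $e$. This flat determines the pattern of $e$, because $e\in F_i$ if and only if $F(e)\subseteq F_i$. Moreover, $F(e)$ is the intersection of $F$ with at most $a$ of the $F_i$, since every intersection that changes a flat lowers its rank. So at most $(s+1)^a$ patterns occur in $F$.

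By (4), at most $(r(\mathcal N)+1)^d$ such flats cover $X$. Therefore

$$2^s-1\le\big(c_0(s\beta)^{2d}+1\big)^d(s+1)^a.$$

The right-hand side is a polynomial in $s$, so the inequality fails for some $s$ depending only on $\beta$ and the class. For this $s$, no set of size $2^s$ is shattered, and we may take $\sigma(\beta):=2^{s+1}$. □

We abbreviate $\sigma:=\sigma(2)$.

## 5 Random Deletion

For $t\ge0$, *thinning with parameter $t$* keeps each element $e$ independently with probability $\exp(-tw_e)$. Let $S_t$ be the result of thinning $E$. A set $X$ survives with probability $\exp(-t\boldsymbol w(X))$, and the parameters of successive thinnings add up.

**Lemma 8.** *The set $S_t$ is dependent with probability at most $n^{\sigma+1}e^{-tg/2}$.*

*Proof.* Generate $S_t$ in rounds $j=0,1,\dots$, where round $j$ has parameter $t/2^{j+1}$. Say that round $j$ *fails* if it leaves a circuit of weight less than $2^{j+1}g$. If no round fails, then $S_t$ is independent.

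Call round $j$ *active* if no earlier round failed and a circuit of weight less than $2^{j+1}g$ is present at its start. The first failing round, if there is one, is active.

At the start of an active round $j$, all remaining circuits have weight at least $2^jg$. By Proposition 7, at most $n^\sigma$ of them have weight less than $2^{j+1}g$. Each survives the round with probability at most $e^{-tg/2}$. Conditioned on the past, an active round thus fails with probability at most $n^\sigma e^{-tg/2}$.

An active round starts from a nonempty set and, unless it fails, removes an element. So there are at most $n$ active rounds, and the claim follows. □

**Corollary 9.** *Let $\kappa:=4(\sigma+2)$. Every feasible point $\boldsymbol y$ of the LP relaxation of (3) satisfies $\boldsymbol w^\top\boldsymbol y\ge g/(\kappa\ln n)$. Moreover,*

$$\nu(X)\le\kappa\ln n\cdot\boldsymbol w(X)/g\qquad\text{for all }X\subseteq E.\tag{5}$$

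*Proof.* For $t:=2(\sigma+2)\ln n/g$, the set $S_t$ is independent with probability at least $1/2$. In that case it lies in a basis, so $\boldsymbol y(E\setminus S_t)\ge1$. Hence

$$1/2\le\mathbb E\,\boldsymbol y(E\setminus S_t)\le t\,\boldsymbol w^\top\boldsymbol y.$$

For (5), assume $\nu(X)>0$ and apply this bound to $\mathcal M|X$ and the feasible point with all entries $1/\nu(X)$. □

Lemma 8 alone does not help to locate a given light set: its error bound exceeds the probability that the set survives. The next result removes this obstacle by allowing a constant nullity.

**Proposition 10.** *For every $\beta\ge1$ there is a positive integer $c=c(\beta)$ such that*

$$\Pr[\nu(S_t)>c]\le n^ce^{-\beta tg}\qquad\text{for all }t\ge0.$$

*Proof.* Put $\gamma:=4\beta$, and generate $S_t$ by two thinnings with parameter $t/2$. Let $S'$ be the result of the first. By Proposition 7, the probability that $S'$ contains a cyclic set with weight in $(\gamma g,2\gamma g]$ is at most $n^{\sigma(2\gamma)}e^{-2\beta tg}$.

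Suppose it contains none. Let $Y$ be the union of all circuits in $S'$ of weight at most $\gamma g$. Then $\boldsymbol w(Y)\le\gamma g$, since otherwise adding these circuits one at a time would produce a cyclic set in the excluded range.

Let $Z$ be the complement in $Y$ of a basis of $\mathcal M|Y$. Lemma 6 gives $|Z|\le c_0\gamma^{2d}$. Every circuit in $S'\setminus Z$ has weight greater than $\gamma g$, because $Y\setminus Z$ is independent.

Apply Lemma 8 to $\mathcal M|(S'\setminus Z)$, with lower bound $\gamma g$ and parameter $t/2$. It shows that $S_t\setminus Z$ is independent, except with probability at most $n^{\sigma+1}e^{-\beta tg}$. If it is independent, then $\nu(S_t)\le|Z|$. Thus any integer $c\ge\max\{c_0\gamma^{2d},\sigma(2\gamma)+1,\sigma+2\}$ works. □

## 6 Small Hitting Set Formulations

From now on, $g$ is again the minimum circuit weight. Call a family $\mathcal S$ of subsets of $E$ a *$(W,c)$-family* if all its members have nullity at most $c$ and every set of weight at most $W$ lies in a member.

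**Lemma 11.** *From a $(W,c)$-family $\mathcal S$, one can compute a $W$-cover of at most $|\mathcal S|(n+1)^c$ bases, and all circuits of weight at most $W$. The time is polynomial in this bound and the input size.*

*Proof.* For each $S\in\mathcal S$ and each $Z\subseteq S$ such that $|Z|\le c$ and $S\setminus Z$ is independent, extend $S\setminus Z$ to a basis of $\mathcal M$. An independent subset of $S$ lies in a basis of $\mathcal M|S$, which omits $\nu(S)\le c$ elements of $S$. So we obtain a $W$-cover.

Let $C$ be a circuit of weight at most $W$, and let $e\in C$. Then $C\setminus\{e\}$ lies in a basis $B$ of the cover, and $C$ is the unique circuit in $B\cup\{e\}$. It therefore suffices to inspect the fundamental circuits of the bases in the cover. □

Algorithm 1 constructs such a family whenever $W\le\alpha g$. Its random sets are correlated so that the covering property follows from a simple count.

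**Algorithm 1** Construction of a $(W,c)$-family

1. Let $c:=c(8\alpha)$ as in Proposition 10, and let $h:=\lceil2(c+5)\ln n\rceil$.
2. Draw independent sets $R_{ij}\subseteq E$ for $i\in[n^3]$ and $j\in[2h]$. Each contains every $e$ independently with probability $\min\{1,w_e/(4W)\}$.
3. If some $e$ lies in more than $2hn^3\big(\frac{w_e}{4W}+\frac1{4n}\big)$ of these sets, return to Step 2.
4. Let $\mathcal S$ consist of the sets $E\setminus\bigcup_{j\in J}R_{ij}$ for all $i\in[n^3]$ and all $J\subseteq[2h]$ with $|J|=h$.
5. If some member of $\mathcal S$ has nullity greater than $c$, return to Step 2. Otherwise, output $\mathcal S$.

**Proposition 12.** *Every output of Algorithm 1 is a $(W,c)$-family of size $n^{O(1)}$. If $W\le\alpha g$, the expected number of executions of Step 2 is at most two.*

*Proof.* The output has at most $n^34^h=n^{O(1)}$ members, and Step 5 bounds their nullities.

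Let $\boldsymbol w(X)\le W$. By Step 3, $X$ meets at most $2hn^3(\frac14+\frac14)=hn^3$ of the sets $R_{ij}$. For some $i$, it thus meets at most $h$ of $R_{i1},\dots,R_{i,2h}$. Choosing $J$ among the remaining indices gives a member of $\mathcal S$ that contains $X$.

We now bound the probability that one draw fails either test. The number of sets containing $e$ has mean at most $2hn^3w_e/(4W)$ and variance at most $hn^3/2$. By Chebyshev's inequality, it exceeds its mean by $hn^2/2$ with probability at most $2/(hn)$. Since $h\ge8$, the test in Step 3 fails with probability at most $1/4$.

Each set defined in Step 4 contains the elements independently, with probabilities at most $\exp(-tw_e)$ for $t:=h/(4W)$. Nullity is monotone, and $8\alpha tg\ge2h$. By Proposition 10, the probability that one of these sets has nullity greater than $c$ is at most

$$n^3\,4^h\,n^ce^{-2h}\le n^{c+3}e^{-h/2}\le n^{-2}\le1/4.$$

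So each draw passes both tests with probability at least $1/2$. □

*Proof of Theorem 1, items 1 and 2.* Start with $W:=\min_ew_e\le g$. Run Algorithm 1 with $2$ in place of $\alpha$, and list the circuits of weight at most $W$ by Lemma 11. If there are none, then $W<g$; double $W$ and repeat.

Every call has $W\le2g$, and the number of calls is polynomial in the input size. The first nonempty list gives $g$. A final call with $W=\alpha g$, followed by Lemma 11, gives the cover and the circuits. □

*Proof of Theorem 2.* Suppose that the class is tame. Items 3 and 4 follow from Corollary 9 and Proposition 7.

For item 2, retain only the inequalities of a $g$-cover from Theorem 1. A binary vector with objective value less than $g$ has independent support. This support lies in a basis of the cover, so the vector violates a retained inequality. Minimum circuits remain feasible, and the optimal value is still $g$.

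Now suppose that the class is not tame. Then it contains all uniform matroids or, for some prime $p$, all $\mathbb F_p$-representable matroids. In either case there is a $\theta>0$ such that, for all large even $n$, some $n$-element member has rank $n/2$ and girth greater than $\theta n$. In the first case, take $U_{n/2,n}$. In the second, take the matroid of a parity-check matrix of a rate-$1/2$ code meeting the Gilbert–Varshamov bound.

For this member, the vector with all entries $2/n$ is LP-feasible and has value $2$. The integrality gap is thus $\Omega(n)$.

Put $s:=\lfloor\theta n\rfloor$. If a subsystem of (3) has optimal value $g$, then every $s$-element set lies in one of its bases. A basis contains at most a $2^{-s}$ fraction of these sets, so at least $2^s$ inequalities are needed.

It remains to refute item 4. The matroid $U_{n/2,n}$ has exponentially many minimum circuits. Over $\mathbb F_p$, consider the code of polynomial functions of degree at most $u(p-1)$ on $\mathbb F_p^{2u}$. It has length $n=p^{2u}$ and minimum weight $p^u$ [15]. A $u$-dimensional subspace cut out by linear forms $l_1,\dots,l_u$ has the indicator function $\prod_i(1-l_i^{p-1})$, which is a minimum-weight codeword. There are at least $p^{u^2}=n^{\Omega(\log n)}$ such subspaces, and each is a minimum circuit of the parity-check matroid. □

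**Remark 13.** The correctness of an output of Algorithm 1 does not depend on tameness. The sets $R_{ij}$ thus form a certificate for the girth that can be checked deterministically in polynomial time, without verifying membership in the class.

## 7 Deterministic Algorithm

We derandomize one round of girth doubling at polynomial cost. After $O(\log\log n)$ rounds, the logarithmic gap of Corollary 9 has been absorbed, and a packing of cobases finishes the search.

We use two standard facts about expanders. For every constant $\lambda>0$, powers of the Margulis graphs are explicit constant-degree regular graphs on $\mathbb Z_p^2$ whose nontrivial normalized eigenvalues have absolute value at most $\lambda$ [13, Section 8]. In such a graph, consider a vertex set of density $\mu>6\lambda$. A uniformly random walk with $\ell$ steps stays in this set with probability between $\mu(\mu-2\lambda)^\ell$ and $\mu(\mu+2\lambda)^\ell$; see [1] and [13, Section 3].

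**Lemma 14.** *Fix a rational $\delta\in(0,1]$. Given $\boldsymbol w$ and $W$, one can construct in polynomial time a family $\mathcal R$ of subsets of $E$ with the following property. Let $\boldsymbol w(X)\le W$, and let $\mathcal Y$ consist of at most $n^\sigma$ subsets of $E\setminus X$, each of weight at least $\delta W$. Then some $R\in\mathcal R$ avoids $X$ and meets every member of $\mathcal Y$.*

*Proof.* Identify $E$ with a subset of $[n]$. Put $\eta:=\delta/16$, and choose a prime $p\ge n/\eta$ with $p=O(n)$. Let $\pi_e$ be $\min\{w_e,\delta W\}/(16W)$, rounded up to a multiple of $1/p$. Then $\pi_e\le2\eta$ and $\boldsymbol\pi(X)\le1/8$. Each $Y\in\mathcal Y$ has $\boldsymbol\pi(Y)\ge\eta$, so it has a subset $Y'$ with $\eta\le\boldsymbol\pi(Y')\le3\eta$.

For $(u,v)\in\mathbb Z_p^2$, define

$$R(u,v):=\{e:(ue+v\bmod p)<p\pi_e\}.$$

For uniformly random $(u,v)$, the events $e\in R(u,v)$ are pairwise independent and have probabilities $\pi_e$. Let $\mu$ be the probability that $R(u,v)$ avoids $X$, and let $\mu_Y$ be the probability that it avoids $X\cup Y'$. Both are at least $11/16$. Considering the disjoint events that $R(u,v)$ meets $X\cup Y'$ in exactly one given element of $Y'$, we get

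$$\mu-\mu_Y\ge\sum_{e\in Y'}\pi_e\big(1-\boldsymbol\pi(X)-\boldsymbol\pi(Y')\big)\ge\eta/2.$$

Take an expander with $\lambda=\eta/16$, and choose $\ell=O(\log n)$ with $n^\sigma(1-\eta/4)^\ell<1$. Let $\mathcal R$ contain, for every walk with $\ell$ steps, the union of the sets $R(u,v)$ along the walk. There are polynomially many walks.

The fraction of walks whose union avoids $X$ is at least $\mu(\mu-\eta/8)^\ell$. The fraction whose union avoids $X\cup Y'$ for some $Y\in\mathcal Y$ is at most $n^\sigma\mu(\mu-3\eta/8)^\ell$, which is smaller by the choice of $\ell$. Some walk therefore gives the required set. □

We also use Edmonds' packing theorem [7]. A matroid on $E'$ with rank function $r'$ has $n$ disjoint bases if and only if

$$|Y'|\ge n\big(r'(E')-r'(E'\setminus Y')\big)\qquad\text{for all }Y'\subseteq E'.$$

Such bases can be found, or shown not to exist, in oracle-polynomial time.

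*Proof of Theorem 1, item 3.* By Lemma 11 and the doubling of $W$ in Section 6, it suffices to construct a $(W,O(1))$-family within the stated time whenever $W\le\alpha g$. Delete all elements of weight greater than $W$, keeping the value of $n$. Put

$$f:=\lceil c_0(\alpha+1)^{2d}\rceil,\qquad\delta:=\frac1{\alpha(f+1)},\qquad q:=\Big\lceil\log_2\frac{\kappa\ln n}{\delta}\Big\rceil,$$

and construct $\mathcal R$ by Lemma 14. For every $(R_1,\dots,R_q)\in\mathcal R^q$, process the set $S:=E\setminus\bigcup_jR_j$ as follows.

1. If $\nu(S)\le f$, output $S$ and go to the next tuple.
2. Truncate $(\mathcal M|S)^*$ to rank $\nu(S)-f$, and replace each element $e$ by $\lceil nw_e/W\rceil$ parallel copies.
3. Search for $n$ disjoint bases of this matroid. If they exist, regard each as a set $I\subseteq S$, and output $(S\setminus I)\cup P$ for all $P\subseteq I$ with $|P|\le2$.

There are $n^{O(\log\log n)}$ tuples, and each takes polynomial time. Each $I$ is independent in $(\mathcal M|S)^*$, so $\nu(S\setminus I)=\nu(S)-|I|=f$. All output sets thus have nullity at most $f+2$.

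It remains to show that every $X$ with $\boldsymbol w(X)\le W$ lies in an output set. We first enlarge $X$, for the analysis only. Start with $Z:=X$. As long as $\mathcal M/Z$ has a circuit of weight less than $\delta W$, add that circuit to $Z$.

Each addition raises $\nu(Z)$ by one and raises $\boldsymbol w(Z)$ by at most $g/(f+1)$. After $f+1$ additions, $Z$ would have weight at most $(\alpha+1)g$ and nullity greater than $f$, contradicting Lemma 6. The process therefore stops earlier. At that point $\nu(Z)\le f$, again by Lemma 6, and all circuits of $\mathcal M/Z$ have weight at least $\delta W$.

Next, choose $R_1,\dots,R_q\in\mathcal R$, all disjoint from $X$, so that every circuit of $\mathcal M/Z$ avoiding $R_1\cup\dots\cup R_j$ has weight at least $2^j\delta W$. This is possible by induction on $j$. After $j$ choices, Proposition 7 leaves at most $n^\sigma$ circuits of weight less than $2^{j+1}\delta W$. They lie outside $Z\supseteq X$, so Lemma 14 provides a set $R_{j+1}$ that meets them all and avoids $X$.

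The set $S$ of this tuple contains $X$. The circuits of $\mathcal M/Z$ inside $S\setminus Z$ have weight at least $\kappa W\ln n$. Applying (5) to this minor gives

$$\nu(Y)\le\nu(Y\cup Z)\le f+\boldsymbol w(Y)/W\qquad\text{for all }Y\subseteq S.\tag{6}$$

If $\nu(S)\le f$, we are done. Otherwise, consider the matroid of Step 2. Let $Y'$ be a set of copies, and let $Y$ consist of the elements all of whose copies lie in $Y'$. Deleting $Y'$ lowers the rank by $\max\{0,\nu(Y)-f\}$. By (6), this is at most $\boldsymbol w(Y)/W\le|Y'|/n$. Hence the $n$ disjoint bases exist.

The elements of $X$ have at most $n+|X|\le2n$ copies in total. One of the bases $I$ therefore satisfies $|I\cap X|\le2$, and $X$ lies in the output set $(S\setminus I)\cup(I\cap X)$. □

## 8 Concluding Remarks and Outlook

Among minor-closed classes, tameness is exactly the condition under which the hitting set model (3) has small exact subsystems. It also makes the girth efficiently computable from an independence oracle. For rational matrices, the condition reduces to the absence of one full-spark minor.

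Theorem 2 concerns the formulation and the number of circuits. It does not assert that girth computation is hard in every other class; the uniform matroids themselves form an easy class that is not tame.

Two questions remain open. The first is whether the $O(\log\log n)$ rounds of Section 7 can be combined into a deterministic polynomial-time algorithm. This would settle the conjecture of [9] in its deterministic form, which we have not done.

The second concerns the exponents. Ours come from Theorem 5, and we make no claim of practical efficiency. In the number of minimum circuits, the exponent must grow at least linearly with $k$, since $U_{k-1,n}$ has no $U_{k,2k}$-minor and has $\binom nk$ minimum circuits. We do not know whether time $n^{O(k)}$ can be achieved in Corollary 3.
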